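# The smallest consistent penalty for learning Poisson DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how heavily an edge must be penalized for penalized likelihood to recover a log-linear Poisson DAG whose coefficients may have either sign. In regular models, any divergent penalty of order $o(n)$ is enough. We show that here the threshold is
$$\tfrac12\log n-\tfrac14\log\log n .$$
This penalty is consistent for every graph and almost every choice of coefficients, with no moment, tail or faithfulness assumption and no knowledge of the ordering. If $1/4$ is replaced by any larger number, consistency fails on an open set of models on a seven-node tree, even when the ordering is given. Thus BIC is consistent, and its constant $1/2$ cannot be lowered. The main tool is a sharp bound on the likelihood ratio in Poisson regression, valid for all designs. We also show that the Wald statistic of an absent edge can be of order $\sqrt n$ in a correctly specified regression with finite Fisher information.

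## 1 Introduction

Directed acyclic graphs (DAGs) are a common summary of the dependence among counts, such as gene expression measurements. The simplest model lets each variable follow a log-linear Poisson regression on its parents. Unlike its undirected counterpart (Besag, 1974), it defines a distribution whatever the signs of the coefficients. Nguyen et al. (2022) stress this advantage and give three algorithms for learning the graph from a known topological ordering. Two of them, Or-PPGM and Or-LPGM, use Wald tests. The third, PKBIC, is a greedy search with the BIC score of Schwarz (1978).

The published guarantees for such methods do not cover the whole parameter space. Nguyen et al. (2022) assume exponential tails for their tests, and appeal to Haughton (1988) and Chickering (2002) for BIC. Park and Park (2019), improving on Park and Raskutti (2015), assume a logarithmic bound on the observations. Deng, Lee and Aragam (2026) analyse penalized likelihood over all orderings, again under exponential tails. A single positive coefficient violates these tail conditions, and a chain of two positive edges gives an infinite mean.

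We therefore ask which penalties are consistent under the model itself. In regular problems the penalty need only diverge and be $o(n)$ (Nishii, 1988), and order $\log\log n$ suffices for almost sure consistency (Hannan and Quinn, 1979; Gassiat and van Handel, 2013). Logarithmic penalties matter in non-smooth problems such as change-point detection (Yao, 1988). A Poisson DAG has finitely many parameters and a smooth concave log-likelihood, so one would expect the regular answer.

We find instead that Schwarz's constant is critical, for a geometric reason. Two superfluous parents can single out one observation at which an improbable count occurred, and so gain almost $\log n$ in log-likelihood. Conversely, the upper bound theorem for polytopes (McMullen, 1970) prevents $k$ superfluous parents from singling out more than $\lfloor k/2\rfloor$ random observations.

The second fact gives a bound of $\lfloor k/2\rfloor\log n+O_p(1)$ for the log-likelihood ratio in any $k$-parameter Poisson regression, and the coefficient is exact. The closest work is that of Chardon, Pathak and Zhivotovskiy (2026), who study the likelihood ratio in logistic regression uniformly over designs. For Poisson regression, Lerasle and Roche (2026) give finite-sample results under a Gaussian design.

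Section 2 fixes the model and Section 3 the estimator. Section 4 states the guarantees. Section 5 treats smaller penalties and Wald tests, and Section 6 concludes. Proofs are in the Appendix.

## 2 Background on Poisson DAG models

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$, with $p\ge2$ fixed. We write $pa(s)$ for the parents of $s$, and $ch(B)$ for the set of nodes with a parent in $B$. The model is
$$P_\theta(x)=\prod_{s\in V}\mathrm{Pois}\big(x_s;\lambda_s(x)\big),\qquad \log\lambda_s(x)=\eta_s(x)=\theta_{s0}+\sum_{t\in pa(s)}\theta_{st}x_t,$$
with $\theta_{st}\ne0$ on every edge. Each $x\in\mathbb N^p$ has positive probability. The intercepts are either fixed at zero, as in Nguyen et al. (2022), or all estimated. Everything below except Theorem 4 covers both conventions.

Positive coefficients produce heavy tails, much as in log-linear autoregressions (Zeger and Qaqish, 1988). Let $s$ be the first node in a topological ordering with some $\theta_{st}>0$. With probability $\exp\{-O(y\log y)\}$, we have $X_t=y$ and all other predecessors of $s$ vanish. The rate $\lambda_s$ is then of order $e^{\theta_{st}y}$, so $X_s$ has no exponential moment. For a positive chain $1\to2\to3$ with zero intercepts,
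$$\mathbb EX_3=\mathbb E\exp\{(e^{\theta_{32}}-1)e^{\theta_{21}X_1}\}=\infty .$$

The deviance, however, always has light tails. Put
$$D(y,\lambda)=y\log(y/\lambda)-y+\lambda,\qquad J(x)=\sum_sD\big(x_s,\lambda_s(x)\big).$$
We shall use the elementary inequalities
$$D(y,\lambda)\ge(\sqrt y-\sqrt\lambda)^2,\qquad D(y,\lambda)\ge\log(1/\lambda)-1\quad\text{if }y\ge1.\tag{1}$$
If $Y\sim\mathrm{Pois}(\lambda)$, Chernoff's bound gives $\mathbb P\{D(Y,\lambda)>z\}\le2e^{-z}$, so that $\mathbb Ee^{D(Y,\lambda)/2}\le3$. Conditioning node by node yields
$$\mathbb Ee^{J(X)/2}\le3^p.\tag{2}$$
For an i.i.d. sample $X^{(1)},\dots,X^{(n)}$, the event $\mathcal E_n=\{\max_iJ(X^{(i)})\le3\log n\}$ therefore has probability tending to one. We abbreviate this phrase as w.h.p. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 The penalized likelihood estimator

For a DAG $H$ and a penalty $c_n$ per edge, let
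$$\mathrm{Sc}_n(H)=\sup_{\beta\text{ supported on }H}\ \sum_{i=1}^n\log P_\beta(X^{(i)})-c_n|E(H)|.$$
The estimator $\hat G$ maximizes this score, either over all DAGs or over those compatible with a given topological ordering of $G$. BIC corresponds to $c_n=\frac12\log n$. We write
$$\gamma_n=\tfrac12\log n-\tfrac14\log\log n .$$

Let $K\supseteq pa(s)$ be a set of non-descendants of $s$. The Poisson regression of $X_s$ on $X_K$ is then correctly specified. We denote by $\Lambda_s(K)\ge0$ the supremum of its log-likelihood minus the value at the true parameter. This gain is governed by the least likely non-zero count in the sample, through
$$L_s=\max\big\{\log^+\big(1/\lambda_s(X^{(i)})\big):X_s^{(i)}\ge1\big\}.$$
Throughout, empty maxima are zero.

## 4 Statistical guarantees

### 4.1 A condition that holds almost everywhere

Let $M_s(x)=\max_{t\in pa(s)}x_t$. The following condition says that large parents cancel only at very improbable points.

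**Condition 1.** There is a constant $A$ such that $M_s(x)\le A\{(1+J(x))^A+\eta_s(x)^2\}$ for all $s\in V$ and $x\in\mathbb N^p$.

It clearly holds if the coefficients entering each node share a sign, which may differ between nodes. In particular, it holds whenever each node has at most one parent.

**Proposition 1.** *For every DAG and all intercepts, Condition 1 holds for Lebesgue-almost every $(\theta_{st})\in\mathbb R^E$.*

**Proposition 2.** *For every $\theta$ and $s$, $L_s-\log n\to-\infty$ in probability. Under Condition 1, $L_s-2\gamma_n\to-\infty$ in probability.*

**Proof.** See Appendix B.

### 4.2 The likelihood ratio under an arbitrary design

Let $Y_1,\dots,Y_n$ be independent Poisson variables with arbitrary means $\lambda_i>0$. Let $x_i=(w_i,u_i)\in\mathbb R^{d-k}\times\mathbb R^k$ be arbitrary fixed vectors. For $\delta=(\delta',\delta'')\in\mathbb R^{d-k}\times\mathbb R^k$, put
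$$\ell(\delta)=\sum_{i=1}^n\{Y_iv_i-\lambda_i(e^{v_i}-1)\},\qquad v_i=\langle\delta,x_i\rangle,\qquad L=\max_{i:Y_i\ge1}\log^+(1/\lambda_i).$$
Thus $\ell(\delta)$ is the log-likelihood ratio for a displacement $\delta$ from the true parameter.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $d$ and $\varepsilon$, such that with probability at least $1-\varepsilon$ we have $L\le\log(4n/\varepsilon)$ and, for all $\delta$,*
$$\ell(\delta)\le\lfloor k/2\rfloor L+C\{1+b(\delta)\},\qquad b(\delta)=\max\{|\langle\delta',w_i\rangle|:\varepsilon/(4n)\le\lambda_i\le1\}.$$
*In particular, $\sup_\delta\ell(\delta)\le\lfloor d/2\rfloor\log n+O_p(1)$, uniformly over all means and designs.*

**Proof.** See Appendix C.

The coefficient $m=\lfloor d/2\rfloor$ is exact. To see this for $m\ge1$, take $\lambda_i=1/n$ and $x_i=(z_i,z_i^2,\dots,z_i^d)$ with $z_i=n^i$. With probability tending to $e^{-1}/m!$, the counts equal one at $m$ indices $i_1<\dots<i_m$ and vanish elsewhere. Choose $\delta$ so that
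$$v_i=\Big\{1-\prod_{j\le m}(1-z_i/z_{i_j})^2\Big\}\log n .$$
Then $v_i=\log n$ at these indices, $v_i=O(\log n/n)$ for $i<i_1$, and $v_i\le0$ otherwise. Hence $\ell(\delta)\ge m\log n-m-o(1)$.

### 4.3 Consistency

**Theorem 2.** *Let $c_n=o(n)$.*

*(a) Assume Condition 1. Then, with $k=|K\setminus pa(s)|$,*
$$\Lambda_s(K)\le\lfloor k/2\rfloor L_s+O_p(1).\tag{3}$$
*If $c_n\ge\gamma_n-O(1)$, then w.h.p. $G$ is the unique maximizer of $\mathrm{Sc}_n$ over all DAGs.*

*(b) Without Condition 1, the last conclusion holds if $c_n\ge\frac p2\log n$.*

**Proof.** See Appendix D.

By Proposition 1, BIC is consistent for every graph and almost all coefficients. This includes models with infinite means and infinite Fisher information.

## 5 Smaller penalties and Wald tests

### 5.1 Both terms of the threshold are sharp

Consider the tree with edges $1\to2\to3\to4\to5$, $4\to6$ and $3\to7$. Take zero intercepts and
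$$\theta_{21}>0,\qquad0<\theta_{32}<\log2,\qquad\theta_{73}=-\tau<0,\qquad\theta_{43}>10\tau,\qquad0<\theta_{54}<\theta_{64}.\tag{4}$$
This set of coefficients is open and contains arbitrarily small vectors. All its points satisfy Condition 1.

**Theorem 3.** *Assume (4), and let $\hat G$ be computed with or without the ordering $1,\dots,7$.*

*(a) If $\limsup c_n/\log n<\frac12e^{-\theta_{32}}$, then $\mathbb P(\hat G=G)\to0$.*

*(b) If $c_n\le\frac12\log n-\kappa\log\log n$ for some $\kappa>\frac14$ and all large $n$, then $\liminf\mathbb P(\hat G=G)=0$.*

**Proof.** See Appendix E.

Since $\theta_{32}$ can be arbitrarily small, part (a) rules out every penalty $c\log n$ with $c<1/2$. It also rules out AIC and the Hannan–Quinn criterion.

The proof shows that $\Lambda_7(\{3,5,6\})\ge(e^{-\theta_{32}}-o_p(1))\log n$, whereas $\Lambda_7(\{3,5\})$ and $\Lambda_7(\{3,6\})$ are $O_p(1)$ by (3). Once both false edges $5\to7$ and $6\to7$ are present, deleting either one therefore lowers the BIC score w.h.p. So BIC is consistent here, but is not locally consistent in the sense of Chickering (2002).

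### 5.2 Wald statistics of absent edges

For $t\in K$, let $Z_{st|K}$ be the Wald statistic of $X_t$ in the Poisson regression of $X_s$ on $X_K$ without intercept. The information matrix is evaluated at the fitted parameter. Or-LPGM keeps the edge $t\to s$ if the test rejects when $K$ consists of all predecessors of $s$. Or-PPGM deletes the edge only if the test fails to reject for some set $K$ of predecessors. Nguyen et al. (2022) use critical values $n^b$ with $b<1/2$.

Consider the tree with edges $1\to2\to3\to5$ and $2\to4$, ordered as $1,\dots,5$. Take zero intercepts and
$$\theta_{21}>0,\qquad0<\theta_{32}<\theta_{42}<2\theta_{32},\qquad\theta_{53}=-\tau<0.\tag{5}$$

**Theorem 4.** *(a) Assume (5) and $\{3,4\}\subseteq K\subseteq\{1,2,3,4\}$. The regression of $X_5$ on $X_K$ is correctly specified and has finite, non-singular Fisher information. Nevertheless, for some $c>0$,*
$$\liminf\mathbb P\big(|Z_{54|K}|\ge c\sqrt n\big)\ge\tfrac12 .$$

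*(b) For every $\theta$ in a non-empty open subset of (5), there is $c>0$ such that*
$$\liminf\mathbb P\big(|Z_{54|K}|\ge c\sqrt n\text{ for all }K\subseteq\{1,2,3,4\}\text{ containing }4\big)>0 .$$

**Proof.** See Appendix F.

On this open set, Or-LPGM and Or-PPGM are inconsistent for every sequence of critical values of order $o(\sqrt n)$. This does not contradict the theorem of Nguyen et al. (2022), whose tail assumption fails here. The failure runs opposite to the effect of Hauck and Donner (1977), in which a strong signal produces a small Wald statistic.

## 6 Conclusions and remarks

Allowing coefficients of both signs changes which selection rules are valid. Wald tests can fail with any critical value of order $o(\sqrt n)$. Penalized likelihood remains consistent for almost all coefficients, but only above a threshold that BIC exceeds by $\frac14\log\log n$.

The results on graphs are asymptotic, with $p$ fixed, and the examples of Section 5 rely on very large counts. Two questions remain open. We do not know whether BIC is consistent on the null set where Condition 1 fails. Also, Theorem 2 concerns the global maximizer of the score. Since local consistency fails, greedy searches such as PKBIC need a separate analysis.

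## Appendix

### A Identifiability and graphs that miss an edge

Identifiability is known (Park and Raskutti, 2015; Park and Park, 2019). We include a proof that uses no moments.

**Lemma A1.** *If $P_\beta=P_\theta$, where $\beta$ is supported on any DAG, then $\beta=\theta$.*

*Proof.* We have
$$\log\Big\{P_\beta(x)\prod_sx_s!\Big\}=\sum_s\beta_{s0}x_s+\sum_{s,t\in V}\beta_{st}x_sx_t-\sum_s\exp\Big\{\beta_{s0}+\sum_{t\in V}\beta_{st}x_t\Big\}.$$
Monomials and distinct non-constant exponentials are linearly independent on $\mathbb N^p$, and all the exponentials above carry the same sign. So the law determines the intercepts, the sums $\beta_{st}+\beta_{ts}$, and the set of non-zero rows $(\beta_{st})_{t\in V}$. A node is childless exactly when its coordinate vanishes in all these rows. The sums then determine its own row. Marginalize this node and use induction. ∎

**Lemma A2.** *If $H$ does not contain $G$, then almost surely*
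$$\limsup_n\ \sup_{\beta\text{ supported on }H}\ \frac1n\sum_{i=1}^n\log\frac{P_\beta}{P_\theta}(X^{(i)})<0 .$$

*Proof.* We use the compactness argument of Wald (1949). Let $\mathcal Q$ be the closure of the laws $P_\beta$ under pointwise convergence. It is a compact metrizable set of sub-probability distributions.

Suppose that $P_{\beta^j}\to P_\theta$ pointwise, and hence in total variation. Condition on the $H$-parents of $s$ being zero or a unit vector. The conditional probabilities of $\{X_s=0\}$ converge to limits in $(0,1)$, so $\beta^j$ converges to a finite $\beta$ supported on $H$. Then $P_\beta=P_\theta$, contradicting Lemma A1.

Thus $P_\theta\notin\mathcal Q$, and $\mathbb E\log(Q/P_\theta)(X)<0$ for each $Q\in\mathcal Q$. Since $\mathrm{Pois}(y;\lambda)$ is largest at $\lambda=y$, we have $\log(Q/P_\theta)\le J$, which is integrable by (2). By monotone convergence, each $Q$ has a neighbourhood $U$ with $\mathbb E\sup_{Q'\in U}\log(Q'/P_\theta)(X)<0$. A finite subcover and the strong law finish the proof. ∎

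### B Proofs of Propositions 1 and 2

**Proof of Proposition 1.** We argue by induction along a topological ordering. Roots satisfy the inequality trivially. Fix the coefficients of the nodes before $s$, and suppose that these nodes satisfy it with constant $A$.

For an integer $h\ge1$, let $\mathcal Z_h$ consist of the non-zero vectors $(\zeta_t)_{t\in pa(s)}$ in which each $\zeta_t$ is either zero or a value of $\lambda_t$ on $\{0,\dots,h\}^p$. These sets increase with $h$, do not depend on $\theta_s=(\theta_{st})_{t\in pa(s)}$, and have $O(h^{p^2})$ elements.

Put $q=p^2+2$. Within a fixed cube, the set of $\theta_s$ with $|\langle\theta_s,\zeta\rangle|\le h^{-q}\|\zeta\|_\infty$ has measure $O(h^{-q})$, uniformly in $\zeta\ne0$. By the Borel–Cantelli lemma, for almost every $\theta_s$ there is $c>0$ such that
$$|\langle\theta_s,\zeta\rangle|\ge ch^{-q}\|\zeta\|_\infty\qquad\text{for all }h\text{ and all }\zeta\in\mathcal Z_h.\tag{6}$$

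Fix such a $\theta_s$ and a point $x$. Write $R=1+J(x)$ and $M=M_s(x)$. We may assume that $M\ge\max\{8,R^3,\eta_s(x)^2\}$. By (1), every parent $t$ satisfies $\lambda_t\le4M$ and $|x_t-\lambda_t|\le3M^{2/3}$, and some parent has $\lambda_t\ge M/4$. Setting $\zeta_t=\lambda_t\mathbf 1\{\lambda_t\ge1\}$, we get
$$\|\zeta\|_\infty\ge M/4,\qquad|\langle\theta_s,\zeta\rangle|\le CM^{2/3}.$$

If $\zeta_t\ne0$, then $0\le\eta_t\le\log4M$, so by induction $M_t\le h:=\lceil A(R^A+\log^24M)\rceil$. Hence $\zeta\in\mathcal Z_h$, and (6) gives
$$M^{1/3}\le C(R^A+\log^24M)^q.$$
It follows that $M\le A'R^{A'}$ for a constant $A'$. Fubini's theorem completes the induction. ∎

**Proof of Proposition 2.** For $z>0$, a union bound gives
$$\mathbb P(L_s>z)\le n\,\mathbb E\big[\lambda_s\mathbf 1\{\eta_s<-z\}\big].\tag{7}$$
For $z=\log n-a$ with $a$ fixed, this is at most $e^a\,\mathbb P(\eta_s<-z)\to0$. This proves the first claim.

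For the second claim, it suffices to show that
$$\mathbb P(-z-1\le\eta_s\le-z)=o(z^{-1/2})\qquad(z\to\infty).\tag{8}$$
Indeed, the right side of (7) is then $o(nz^{-1/2}e^{-z})$, which tends to zero at $z=2\gamma_n-a$.

By (2), $\mathbb P(J>2\log z)=O(1/z)$. So let $z$ be large, and consider a point $x$ with $J(x)\le2\log z$ and $\eta_s(x)\in[-z-1,-z]$. Then $c_0z\le M_s\le Cz^2$ for constants $c_0,C>0$, the upper bound coming from Condition 1.

Let $B=\{v:x_v\ge c_0z\}$. For $v\in ch(B)$, Condition 1 forces $|\eta_v|\ge c\sqrt z$. By (1), there are two cases.

- If $\eta_v<0$, then $x_v=0$.
- If $\eta_v>0$, then $x_v>M_s$, so $v\in B\setminus pa(s)$.

Put $W=V\setminus ch(B)$ and $N=ch(B)\setminus B$. We have shown that $x_N=0$ and $pa(s)\subseteq W\cup N$. In particular, some parent $t$ of $s$ lies in $B\cap W$.

There are finitely many such pairs $(B,t)$, so fix one. Let $P^B$ be the Poisson DAG law on $W$ obtained by setting all other variables to zero in the rates. All parents of nodes in $W$ lie in $W\cup N$, and therefore
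$$\mathbb P(X_W=x_W,\ X_N=0)\le P^B(x_W).$$

Under $P^B$ the node $t$ has no children. Given the other coordinates, $X_t$ is thus Poisson with mean $\lambda_t$. At most $1+1/|\theta_{st}|$ of its values put $\eta_s$ in the required interval. The pair $(B,t)$ therefore contributes at most
$$C\,\mathbb E^B\max_{y\ge c_0z}\mathrm{Pois}(y;\lambda_t).$$
The function $\sqrt y\,\mathrm{Pois}(y;\lambda)$ is bounded by one, and tends to zero as $y\to\infty$ for each $\lambda$. Dominated convergence gives (8). ∎

### C Proof of Theorem 1

For a set $I$ of indices, write $\lambda(I)=\sum_{i\in I}\lambda_i$ and $Y(I)=\sum_{i\in I}Y_i$. Let $v^+$ and $v^-$ denote positive and negative parts. The case $d=0$ is trivial, so let $d\ge1$.

The first lemma reduces the problem to observations of bounded total mean. Its change of coordinates is a regularized version of the scatter matrix of Maronna (1976).

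**Lemma C1.** *For each $\Gamma>0$ there is a non-random set $O$ with $\lambda(O)\le\Gamma d$ such that, with probability at least $1-4\sqrt{d/\Gamma}$,*
$$\ell(\delta)\le\Gamma(d+1)+\sum_{i\in O}\big(Y_iv_i^+-\tfrac23\lambda_ie^{v_i}\big)\qquad\text{for all }\delta.\tag{9}$$

*Proof.* Fix $\rho>0$. Let $\psi(r)=r$ on $[0,1]$ and $\psi(r)=1+\log r$ for $r>1$. Since $\psi\ge0$, the function
$$\Gamma\log\det A-\sum_i\lambda_i\psi(x_i^TAx_i)-\rho\operatorname{tr}A$$
attains its maximum at a positive definite matrix $A$. With $\tilde x_i=A^{1/2}x_i$, the stationarity equation reads
$$\sum_i\lambda_i\frac{\tilde x_i\tilde x_i^T}{\max(1,\|\tilde x_i\|^2)}+\rho A=\Gamma I_d.\tag{10}$$
Let $O=\{i:\|\tilde x_i\|>1\}$. Taking traces gives $\lambda(O)+\sum_{i\notin O}\lambda_i\|\tilde x_i\|^2\le\Gamma d$.

For $i\in O$ put $\bar x_i=\tilde x_i/\|\tilde x_i\|$, and define
$$S_0=\sum_{i\notin O}(Y_i-\lambda_i)\tilde x_i,\qquad S_1=\sum_{i\in O}(Y_i-\lambda_i)\bar x_i,\qquad S_2=\sum_{i\in O}(Y_i-\lambda_i)\bar x_i\bar x_i^T.$$
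Each has expected squared Euclidean or Frobenius norm at most $\Gamma d$. By Markov's inequality, with probability at least $1-4\sqrt{d/\Gamma}$,
$$3\|S_0\|+\tfrac12(\|S_1\|+\|S_2\|)\le\Gamma.\tag{11}$$

Assume (11). Write $\tilde\delta=A^{-1/2}\delta$ and $g(v)=e^v-1-v$, and set
$$F(\tilde\delta)=\sum_{i\notin O}\lambda_ig(v_i)+\frac13\sum_{i\in O}(Y_iv_i^-+\lambda_iv_i^+)+\frac\rho3\|\delta\|^2 .$$
This function is convex and non-negative, and $F(0)=0$.

Suppose that $\|\tilde\delta\|=1$. For $i\notin O$ we have $|v_i|\le1$, so $g(v_i)\ge v_i^2/3$. For $i\in O$, the number $\bar v_i=\langle\tilde\delta,\bar x_i\rangle$ lies in $[-1,1]$ and satisfies $v_i^\pm\ge(\bar v_i^2\pm\bar v_i)/2$. Hence
$$Y_iv_i^-+\lambda_iv_i^+\ge\lambda_i\bar v_i^2+\tfrac12(Y_i-\lambda_i)(\bar v_i^2-\bar v_i).$$
By (10) and (11), $3F(\tilde\delta)\ge\Gamma-\frac12(\|S_1\|+\|S_2\|)\ge3\|S_0\|$.

Convexity now gives $\langle\tilde\delta,S_0\rangle\le\|S_0\|+F(\tilde\delta)$ for every $\tilde\delta$. Substitute this in
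$$\ell(\delta)=\langle\tilde\delta,S_0\rangle-\sum_{i\notin O}\lambda_ig(v_i)+\sum_{i\in O}(Y_iv_i-\lambda_ie^{v_i})+\lambda(O),$$
and use $v^+\le e^v$. We obtain (9) with an extra term $\rho\|\delta\|^2/3$ on the right.

Finally, let $\rho\downarrow0$ along a sequence on which $O$ is constant. The events on which these weakened inequalities hold for all $\delta$ decrease to the event (9). ∎

We next use a consequence of the upper bound theorem, due to Clarkson and Shor (1989). *For fixed $j,k\ge1$, any $N$ points in $\mathbb R^k$ have $O(N^{\lfloor k/2\rfloor})$ subsets of size $j$ that a hyperplane strictly separates from the other points.* Repeated or degenerate points are allowed, since strict separation survives a small perturbation.

**Lemma C2.** *Let $m=\lfloor k/2\rfloor$, and let $I$ be a non-empty set of indices with $\lambda(I)=\sigma$. Call any set $\{i\in I:\langle a,u_i\rangle\ge a_0\}$ a half-space. The probability that some half-space $\mathcal H$ has $\lambda(\mathcal H)<\mu$ and $Y(\mathcal H)\ge m+1$ is at most $C_k\sigma^m\mu$.*

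*Proof.* The case $k=0$ is immediate. Otherwise, draw indices independently with probabilities $\lambda_i/\sigma$. Let $q$ be the probability that the first $m+1$ draws lie in a common half-space of mass less than $\mu$. We claim that $q\le C_k\mu/\sigma$.

Put $N=\lfloor\sigma/(2\mu)\rfloor$. The claim is trivial unless $N\ge2m+2$. Given the first $m+1$ draws and such a half-space, the next $N-m-1$ draws all avoid it with probability at least $1/2$. By exchangeability and the Clarkson–Shor bound,
$$\frac q2\le CN^m\Big/\binom N{m+1}\le\frac{C'}N,$$
which proves the claim.

The counts $(Y_i)_{i\in I}$ can be generated by a $\mathrm{Pois}(\sigma)$ number of draws. The expected number of sets of $m+1$ draws lying in a half-space of mass less than $\mu$ is then $q\sigma^{m+1}/(m+1)!$. ∎

**Proof of Theorem 1.** Take $\Gamma=256d/\varepsilon^2$ in Lemma C1, and let $I=\{i\in O:\varepsilon/(4n)\le\lambda_i\le1\}$. For a small enough $\mu=\mu(d,\varepsilon)\in(0,1)$, each of the following fails with probability at most $\varepsilon/4$:

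1. inequality (9) holds;
2. $T:=Y(O)\le4\Gamma d/\varepsilon$;
3. $Y_i=0$ whenever $\lambda_i<\varepsilon/(4n)$;
4. every half-space $\mathcal H\subseteq I$ with $Y(\mathcal H)\ge m+1$ has $\lambda(\mathcal H)\ge\mu$.

Assume all four. The third gives $L\le\log(4n/\varepsilon)$. Fix $\delta$ and put $\Phi=\sum_{i\in O}\lambda_ie^{v_i}$.

List each index $i\in O$ exactly $Y_i$ times. Every listed index satisfies $v_i\le\log\Phi+\log(1/\lambda_i)$. Those outside $I$ have $\lambda_i>1$, so $v_i\le\log\Phi$.

Sort the listed indices in $I$ by decreasing $\langle\delta'',u_i\rangle$. The first $m$ satisfy $v_i\le\log\Phi+L$. For any later one, the half-space $\{j\in I:\langle\delta'',u_j\rangle\ge\langle\delta'',u_i\rangle\}$ has mass at least $\mu$. Each $j$ in it has $v_j\ge v_i-2b(\delta)$, so
$$v_i\le\log\Phi+\log(1/\mu)+2b(\delta).$$

Substituting in (9) gives
$$\ell(\delta)\le\Gamma(d+1)+mL+T\{\log(1/\mu)+2b(\delta)\}+\sup_{\Phi>0}\big(T\log^+\Phi-\tfrac23\Phi\big).$$
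Since $T$ is bounded in terms of $d$ and $\varepsilon$, the inequality follows. The last assertion is the case $k=d$. ∎

### D Proof of Theorem 2

Fix $s$ and $K$, and condition on the covariates $X_K^{(i)}$. By the local Markov property we are in the setting of Section 4.2, with $\Lambda_s(K)=\sup\ell$ and $d\le p$. Theorem 1 with $k=d$ gives, for every $\theta$,
$$\Lambda_s(K)\le\tfrac p2L_s+O_p(1)=O_p(\log n).\tag{12}$$

A direct computation shows that
$$\sum_i\lambda_i(e^{v_i/2}-1)^2=2\ell(\delta/2)-\ell(\delta).\tag{13}$$
If $\ell(\delta)\ge0$, the right side is at most $2\Lambda_s(K)$. The zero vector and each unit vector occur as the value of $X_K$ with positive limiting frequency. Keeping only these observations on the left side, we obtain
$$\sup\{\|\delta\|:\ell(\delta)\ge0\}=O_p\big(\sqrt{\log n/n}\big).\tag{14}$$

Now assume Condition 1. Apply Theorem 1 again, with $u_i$ the $k$ superfluous covariates and $w_i$ the parents, together with the constant $1$ if an intercept is fitted. Observations with $\varepsilon/(4n)\le\lambda_i\le1$ have $|\eta_s|=O(\log n)$. On $\mathcal E_n$, Condition 1 bounds their $\|w_i\|$ by a power of $\log n$. By (14), $b(\delta)=o_p(1)$ uniformly on $\{\ell\ge0\}$. This proves (3).

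Let $H$ be a DAG that strictly contains $G$. The $H$-parents of $s$ are non-descendants of $s$ in $G$. If $k_s$ of them are superfluous, then
$$\mathrm{Sc}_n(H)-\mathrm{Sc}_n(G)\le\sum_{s:k_s\ge1}\{\Lambda_s(pa_H(s))-k_sc_n\}.$$
In case (a), each summand is at most
$$\lfloor k_s/2\rfloor(L_s-2\gamma_n)-(k_s-2\lfloor k_s/2\rfloor)\gamma_n+O_p(1).$$
In case (b), by (12), each is at most $\frac p2(L_s-\log n)+O_p(1)$. Both bounds tend to $-\infty$ in probability by Proposition 2.

If $H$ does not contain $G$, then Lemma A2 and $c_n=o(n)$ show that eventually $\mathrm{Sc}_n(H)<\mathrm{Sc}_n(G)$. There are finitely many DAGs, so the proof is complete. ∎

### E Proof of Theorem 3

Write $Y=X_7$, $a=\theta_{32}$ and $\xi=\max\{X_3^{(i)}:Y_i\ge1\}$, so that $L_7=\tau\xi$.

*Step 1: an improbable count occurs.* For $\lambda\ge1$, Stirling's formula gives $\mathrm{Pois}(\lceil\lambda\rceil;\lambda)\ge c\lambda^{-1/2}$. So, for $y\in\mathbb N$ and $x=\lceil e^{ay}\rceil$,
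$$\mathbb P(X_3=x,\ Y\ge1)\ge c\,\mathbb P(X_2=y)\,x^{-1/2}e^{-\tau x}.$$
Whenever $n$ times the right side diverges, $L_7\ge\tau x$ w.h.p. Fix a small $\varepsilon>0$.

First take the largest $y$ with $\tau x\le(1-\varepsilon)\log n$. Then $y=O(\log\log n)$ and $\mathbb P(X_2=y)\ge e^{-2}/y!=n^{-o(1)}$. As $\varepsilon$ is arbitrary,
$$L_7\ge(e^{-a}-o_p(1))\log n.\tag{15}$$

Next take $y=\lceil e^{\theta_{21}j}\rceil$ for integers $j\to\infty$. Then $\mathbb P(X_2=y)\ge cy^{-1/2}/j!=x^{-o(1)}$. Along the sample sizes $n=\lceil x^{1/2+\varepsilon}e^{\tau x}\rceil$, we therefore have w.h.p.
$$L_7\ge\log n-(\tfrac12+\varepsilon)\log\log n-O(1).\tag{16}$$

*Step 2: this observation is isolated.* By (4) and (15), $e^{\theta_{43}\xi}\ge n^5$ w.h.p. Given all the values of $X_3$ and $Y$, the variables $z_i=X_4^{(i)}$ are independent and Poisson. Two properties then hold w.h.p.

- The level $e^{\theta_{43}(\xi-1/2)}$ separates the $z_i$ with $X_3^{(i)}<\xi$ from those with $X_3^{(i)}=\xi$. This follows from Chebyshev's inequality.
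- If $X_3^{(i)}=\xi$, then $|z_i-z_j|>\log^2n$ for all $j\ne i$. Indeed, the atoms of $z_i$ are at most $n^{-5/2}$, and there are fewer than $n^2$ pairs.

Let $i^*$ maximize $z_i$ among the observations with $Y_i\ge1$. Then $X_3^{(i^*)}=\xi$ and $z_{i^*}\ge n^4$, and every other $z_j$ differs from $z_{i^*}$ by more than $\log^2n$.

*Step 3: two covariates fit it.* For $t=5,6$, put $r_{ti}=X_t^{(i)}/X_t^{(i^*)}$. Give $X_5$ and $X_6$ the coefficients for which
$$v_i=L_7(2r_{5i}-r_{6i}).$$
Work on $\mathcal E_n\cap\{L_7\le\log n\}$, with $n$ large. By (1), $X_t^{(i)}$ is within a factor two of $e^{\theta_{t4}z_i}$ when $z_i\ge z_{i^*}$, and is always at most $2e^{\theta_{t4}z_i}+6\log n$. The contributions to $\ell$ are as follows.

- If $z_i>z_{i^*}$, then $Y_i=0$. Also $r_{6i}\ge2r_{5i}$, because $\theta_{64}>\theta_{54}$. So $v_i\le0$ and the contribution is non-negative.
- If $z_i<z_{i^*}$, then $|v_i|\le n^{-2}$. Since $\lambda_i\le1$, these observations contribute $o_p(1)$ in total.
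- At $i^*$ we have $v_{i^*}=L_7$ and $\lambda_{i^*}=e^{-L_7}$. The contribution is at least $L_7-1$.

Hence $\Lambda_7(\{3,5,6\})\ge L_7-O_p(1)$, while $\Lambda_7(\{3\})=O_p(1)$ by (3).

Let $H$ be $G$ with the edges $5\to7$ and $6\to7$ added. This graph respects the ordering, and
$$\mathrm{Sc}_n(H)-\mathrm{Sc}_n(G)\ge L_7-2c_n-O_p(1).$$
Part (a) follows from (15). Part (b) follows from (16) with $\varepsilon<2\kappa-\frac12$. ∎

### F Proof of Theorem 4

Write $Y=X_5$ and $x=X_K$, and let $e_t$ denote the unit vectors. If $\hat\beta$ is the maximum likelihood estimate and $\hat\lambda_i$ are the fitted means, then
$$Z_{54|K}^2=\min\Big\{\sum_i\hat\lambda_i\langle\alpha,x_i\rangle^2:\alpha_4=\hat\beta_4\Big\}.\tag{17}$$

**Part (a).** Here $\lambda=e^{-\tau X_3}$. Conditioning on $X_2$ shows that $\mathbb E[\lambda\|x\|^r]<\infty$ for all $r>0$. So $\mathcal I=\mathbb E[\lambda xx^T]$ is finite, and it is positive definite because every unit vector has positive probability. The score $S=\sum_i(Y_i-\lambda_i)x_i$ satisfies $S/\sqrt n\Rightarrow N(0,\mathcal I)$.

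By (12)–(14), w.h.p. the estimate exists and all $\hat\lambda_i\le n$. Its error $\hat\delta$ is $O_p(\sqrt{\log n/n})$, and $\hat\delta_4=\hat\beta_4$.

Call an observation *extreme* if $e^{\theta_{32}X_2}>\log^2n$, and work on $\mathcal E_n$. By (1), the other observations have $\|x\|=O(\log^4n)$. Uniformly over the extreme ones,
$$Y=0,\qquad X_3\sim e^{\theta_{32}X_2},\qquad X_4\sim e^{\theta_{42}X_2},\qquad X_1+X_2=o(X_3).$$
Consequently, for extreme $i$,
$$\log\hat\lambda_i=\hat\delta_4x_{i4}-(\tau+o_p(1))x_{i3}.\tag{18}$$

For each $C$ we have $\mathbb P(X_2>C\log n)=n^{-o(1)}$, so $\max_iX_2^{(i)}/\log n\to\infty$ in probability. Apply (18) at the maximizing observation, using $\hat\lambda_i\le n$ and $\theta_{42}>\theta_{32}$. For every fixed $r$ we get
$$\hat\delta_4\le n^{-r}\quad\text{w.h.p.}\tag{19}$$

Let $T=\sum_{i\text{ extreme}}\hat\lambda_ix_{i4}$. In the likelihood equations, expand the terms of the non-extreme observations to first order. The remainder is bounded in probability by a power of $\log n$. Extreme observations have $\lambda_i\|x_i\|^2\le n^{-2}$, and $\sum_i\lambda_ix_ix_i^T=n\mathcal I+O_p(\sqrt n)$. The equations therefore become
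$$S-n\mathcal I\hat\delta+o_p(\sqrt n)=T\{e_4+o(1)\}.$$
Multiply by $\mathcal I^{-1}$, take the coordinate of $X_4$, and use (19). For each $\varepsilon>0$, it follows that $T\ge1$ on the event $\{(\mathcal I^{-1}S)_4>\varepsilon\sqrt n\}$, apart from a set of vanishing probability. The limiting probability of this event tends to $1/2$ as $\varepsilon\downarrow0$.

When $T\ge1$, some extreme observation $j$ has $1/(nx_{j4})\le\hat\lambda_j\le n$. Then $\log\hat\lambda_j=o(x_{j3})$, and (18) gives
$$\hat\delta_4x_{j4}=(\tau+o_p(1))x_{j3}.$$
By (19), this forces $X_2^{(j)}/\log n\to\infty$. Since $2\theta_{32}>\theta_{42}$,
$$\hat\lambda_jx_{j3}^2\ge x_{j3}^2/(nx_{j4})\ge n .$$

Now take any $\alpha$ in (17). If $|\alpha_t|\le\tau/2$ for all $t\ne4$, then $\langle\alpha,x_j\rangle\ge\tau x_{j3}/3$, and observation $j$ contributes at least $\tau^2n/9$. If $|\alpha_t|>\tau/2$ for some $t\ne4$, the observations with $x_i=e_t$ contribute at least $cn$. Neither constant depends on $\varepsilon$, which proves (a).

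**Part (b).** First consider the four sets $K\supseteq\{3,4\}$. Let $S$ and $\mathcal I$ now refer to $K=\{1,2,3,4\}$. The inequalities $(\mathcal I_{KK}^{-1}S_K)_4>0$ define an open cone in $\mathbb R^4$. It contains $\mathcal Ie_4$, so it has positive Gaussian measure. By the proof of (a), the four statistics simultaneously exceed $c\sqrt n$ in absolute value with probability bounded away from zero.

It remains to treat sets with $4\in K\subseteq\{1,2,4\}$. The population criterion
$$\mathcal M(\beta)=\langle\beta,\mathbb E[Yx]\rangle-\mathbb Ee^{\langle\beta,x\rangle}$$
is upper semicontinuous, and strictly concave where finite. Conditioning on $(X_1,X_2)$ shows that it is finite for $\beta_4<0$ and equals $-\infty$ for $\beta_4>0$. Since $0<\mathbb E[Y\mid x]\le1$, every value of $x$ contributes a negative amount to $\mathcal M$. The unit vectors alone force $\mathcal M(\beta)\to-\infty$ as $\|\beta\|\to\infty$. So there is a unique maximizer $\beta^*$.

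Suppose that $\beta_4^*=0$. From $\mathcal M(\beta^*)\ge\mathcal M(0)$, with $g(v)=e^v-1-v$, we get
$$c\min(\|\beta^*\|^2,\|\beta^*\|)\le\mathbb Eg(\langle\beta^*,x\rangle)\le\|\beta^*\|\,\mathbb E[(1-e^{-\tau X_3})(X_1+X_2)].$$
The last expectation tends to zero with $\tau$, locally uniformly in the other coefficients. On a non-empty open subset of (5), it follows that $\|\beta^*\|<\theta_{42}$. Reading absent coordinates as zero, we then have
$$\mathbb E\big[X_4e^{\langle\beta^*,x\rangle}\big]=\mathbb E\exp\{\beta_1^*X_1+(\theta_{42}+\beta_2^*)X_2\}=\infty .$$
A small decrease of $\beta_4$ therefore increases $\mathcal M$, a contradiction.

So $\beta_4^*<0$ on this subset. The law of large numbers on $\{\beta_4<0\}$, together with concavity, gives $\hat\beta\to\beta^*$. In (17), the observations with $x_i=e_4$ then contribute at least $cn$ w.h.p. ∎
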